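# Clustering with Block Signals under Long-Range Dependent Gaussian Noise: Low-Degree Limits and a Critical Decay Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies balanced two-group clustering with block signals when the noise is Gaussian and its unknown covariance is only assumed to decay like $|j-k|^{-a}$, with $0<a\le1$. Such noise can have many factors that are stronger than the signal. For $1/2\le a\le1$, we determine the computational boundary in the exponents of signal strength, sparsity, block size and sample size. Below the boundary, a polynomial-time procedure that knows these exponents clusters consistently. Above it, either clustering is impossible or all polynomials of degree up to a power of the dimension fail.

The boundary has two pieces that do not occur under short-range dependence. If $a\ge(9-\sqrt{17})/8\approx0.61$, they are never active, and the short-range boundary, corrected for the variance of block sums, is attained. For every smaller $a$, an open region below that benchmark is low-degree hard. When $a\ge1/2$, this region becomes solvable if either the covariance is known or computation is unlimited. We also give signal recovery guarantees and extend the results to tensor data. The exact boundary for $a<1/2$ is left open.

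## 1 Introduction

In geoscience and imaging, the variables that separate clusters tend to occupy contiguous regions. The noise in these applications is also spatially organized, often over very long distances. A temperature field, for example, contains many large-scale modes of variation that have nothing to do with the clusters of interest. This paper asks what such dependence costs a computationally efficient clustering method.

Jin et al. (2017) derived the statistical phase diagram for sparse two-group clustering. Löffler et al. (2022) and Even et al. (2025) proved low-degree lower bounds under white noise. Su and Qiu (2025) introduced block signals and proposed two methods, CFA-PCA and MA-PCA, which attain their computational boundary in the sparse and dense regimes. They allow dependent noise, but their guarantees either require a bounded covariance spectrum or deteriorate with its largest eigenvalue. Their lower bounds use identity covariance. The limits under non-summable correlations were therefore unknown.

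Other work on unknown covariance includes Verzelen and Arias-Castro (2017), Davis et al. (2021) and Huang and Gu (2025). It does not give a phase diagram in terms of the decay of dependence. The closest hardness result is that of d'Orsi et al. (2020). They showed that small adversarial perturbations, which may depend on both the signal and the noise, make sparse PCA low-degree hard in a regime where ordinary PCA would otherwise work. Our model has no such adversary. The observations are IID, the noise is independent of the labels, and the mean is exactly block-sparse.

We make three contributions.

1. We propose cross-region PCA (CR-PCA). It extracts the factors shared by two distant regions and then finds the cluster factor among them by fourth-order statistics. Our guarantee for it covers $a\ge1/2$.
2. We prove lower bounds against polynomial estimators for every $a\in(0,1]$. For $a\ge1/2$ they match the upper bounds.
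3. We show that the critical decay exponent is $(9-\sqrt{17})/8$. For $a$ between $1/2$ and this value, there is a region where not knowing the covariance is an obstacle only for computational reasons.

CR-PCA uses several known devices: randomized range finding (Halko et al., 2011), canonical correlations for multi-view clustering (Chaudhuri et al., 2009), and norm-weighted second-moment matrices (Cardoso, 1989; Hopkins et al., 2016; Mao and Wein, 2021; Davis et al., 2021). The main new step is to compute the weights from a *distant* region, where the decay assumption keeps the noise from imitating the signal. The lower bound combines two hidden-direction constructions of the type in Diakonikolas et al. (2017) and Mao and Wein (2021).

Section 2 gives the setting. Sections 3 and 4 treat sparse and dense block signals. Section 5 gives the lower bounds, and Section 6 covers tensor data. All proofs are in the Supplementary Material (SM) at the end.

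## 2 Problem setting

We observe
$$X_i=\ell_i\mu+Z_i\in\mathbb R^p,\qquad i=1,\dots,n=\lfloor p^\theta\rfloor .$$
The labels $\ell_i$ are IID uniform on $\{\pm1\}$. The $Z_i$ are IID $N(0,\Sigma)$ and independent of the labels.

**Assumption 1.** The covariance satisfies $|\sigma_{jk}|\le(1+|j-k|)^{-a}$ for all $j,k$.

**Assumption 2.** Let $b=\lfloor p^\alpha\rfloor$, $m=\lfloor p^{1-\alpha-\beta}\rfloor$ and $\tau=p^{-r}$. The support $S(\mu)$ consists of between $m/2$ and $2m$ disjoint intervals with lengths in $[b,2b]$. On each interval, $\mu$ is constant and equal to $\tau$ or $-\tau$.

Assumption 1 is the bandable class of Su and Qiu (2025) with $\gamma=a-1\le0$. It requires neither stationarity nor equal variances, and $\|\Sigma\|$ can be of order $p^{1-a}$. Assumption 2 follows their signal class but does not require the blocks to be separated.

The exponents $a\in(0,1]$, $\alpha\in[0,1)$, $\beta,\theta\in(0,1-\alpha)$ and $r>0$ are fixed and known. Both $\mu$ and $\Sigma$ are unknown. A procedure is *consistent* if
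$$\mathrm{Hamm}(\hat\ell)=\mathbb E\min_{\pi=\pm1}n^{-1}|\{i:\hat\ell_i\ne\pi\ell_i\}|\to0$$
uniformly over Assumptions 1 and 2.

Our methods first divide the coordinates into $P=\lfloor p/h\rfloor$ cells of length $h=\lceil b/\log p\rceil$. Let $Y_{ij}$ be $h^{a/2-1}$ times the sum of $X_i$ over cell $j$. A cell is *pure* if it lies inside a signal block. Its signal then has magnitude $t=h^{a/2}\tau$. Put
$$\lambda=mt^2,\qquad R_1=P^{2-2a}/\lambda^2 .$$
Up to logarithms, $\lambda$ is the signal eigenvalue. The quantity $R_1$ is the number of equally strong noise factors that two distant regions can share.

Five thresholds for $r$ appear in the results.

| Threshold | Meaning of $r$ being below it |
|---|---|
| $\eta_{\rm or}=a(1-\beta)/2$ | $t^2\gg m^{-a}$ |
| $\eta_{\rm cfa}=\theta/4+a\alpha/2$ | $nt^4\gg1$ |
| $\eta_{\rm pca}=\eta_{\rm cfa}+(1-\alpha-2\beta)/4$ | $n\lambda^2\gg P$ |
| $\eta_{\rm lev}=\eta_{\rm cfa}+\{(1-\alpha)(1+4a)-6\beta\}/16$ | $n^2mt^4\gg\sqrt P\,R_1$ |
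| $\eta_{\rm kur}=\theta/8+(a-\beta)/2$ | $n\gg R_1^2$ |

Here $\gg$ means larger by a positive power of $p$. Define
$$\eta_0=\min\{\eta_{\rm or},\max(\eta_{\rm cfa},\eta_{\rm pca})\},$$
$$\eta_*=\min\Big\{\eta_{\rm or},\ \max\big[\eta_{\rm cfa},\ \min\{\eta_{\rm pca},\max(\eta_{\rm lev},\eta_{\rm kur})\}\big]\Big\}.$$
The benchmark $\eta_0$ accounts only for the increased variance of sums of correlated variables. At $a=1$, both $\eta_0$ and $\eta_*$ equal the computational clustering boundary of Su and Qiu (2025).

## 3 Methods for sparse block signals

Our procedures use a bounded number of disjoint *batches* of $n_1=\lfloor n/\log p\rfloor$ observations. They produce polynomially many *candidates*, which are linear functions of $Y$.

For sparse signals we use a seeded version of the cross-block products of Su and Qiu (2025). Let $\hat\Gamma_{jk}$ be the average of $Y_{ij}Y_{ik}$ over one batch. Each cell $j$ gives the candidate
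$$\phi_j(y)=\sum_k\operatorname{sign}(\hat\Gamma_{jk})\,y_k .$$
The sum runs over the cells $k$ with $|\hat\Gamma_{jk}|\ge t^2/2$ that are not among the $\lfloor m/4\rfloor$ cells nearest to $j$.

*Selection.* On a new batch, choose the candidate $\phi$ and the level $z>0$ that maximize the number of observations with $\big||\phi(Y_i)|/z-1\big|\le1/\log p$. Output $\hat\ell_i=\operatorname{sign}\phi(Y_i)$ for all $i$.

*Signal recovery.* Average $\hat\ell_iY_{ij}$ over the observations outside the batches. Let $\hat S$ be the union of the cells where this average has magnitude at least $t/2$.

**Theorem 1.** *Under Assumptions 1 and 2, let $0<a\le1$ and $r<\min(\eta_{\rm or},\eta_{\rm cfa})$. Then $\hat\ell$ is consistent. If also $r<(\theta+a\alpha)/2$, then $|\hat S\,\Delta\,S(\mu)|/|S(\mu)|\to0$ in probability.*

In the sparse regime $2\beta\ge1-\alpha$, this covers all $r<\eta_0$.

## 4 Methods for dense block signals

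For dense signals the leading principal component is no longer reliable. A single common factor of variance $p^{-a}$ is allowed by Assumption 1, and its eigenvalue exceeds $\|\mu\|^2$ as soon as $r>(a-\beta)/2$.

Algorithm 1 is run on every pair $(A,B)$ in which $B$ is an interval of cells and $A$ is the set of cells at distance in $[l,2l)$ from $B$, for an integer $l$. All pairs use the same batches. Let $\delta=p^{-c}$ for a small constant $c>0$.

**Algorithm 1 (CR-PCA).**

1. From $n_0=\lceil\delta^2n_1\rceil$ observations, form the functions $\varphi_i^A(y)=\sum_{j\in A}Y_{ij}y_j$, and likewise $\varphi_i^B$. Use a new batch to define an empirical inner product between linear functions.
2. Take the eigenvectors $x$ of the empirical Gram matrix of the $\varphi_i^B$ whose eigenvalues are at least $n_0\delta^2\lambda^2$. Let $\mathcal S_B$ be the span of the functions $\sum_ix_i\varphi_i^B$.
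3. Let $W$ be an empirically orthonormal basis of the span of the $\varphi_i^A$. On each of two new batches, regress $Y_j$ on $W$ by least squares, obtaining $\hat b_j^{(1)}$ and $\hat b_j^{(2)}$. Let $\hat M$ be the symmetric part of $\sum_{j\in A}\hat b_j^{(1)}\hat b_j^{(2)\top}$. Let $\mathcal S_A$ be the span of the $Wx$, where $x$ runs over the eigenvectors of $\hat M$ with eigenvalues in $[\delta\lambda,\lambda/\delta]$.
4. Keep the empirical canonical pairs of $(\mathcal S_A,\mathcal S_B)$ with correlation at least $1/2$. Write them as $W_A=WU$ and $W_B$, and let $R$ be their number.
5. On two new batches, regress $Y_j$ on $W$ and multiply the coefficients by $U^\top$, obtaining $\hat u_j^{(1)},\hat u_j^{(2)}$. On two more, regress $Y_j$ on $W_B$ plus independent $N(0,I_R)$ noise, obtaining $\hat v_j^{(1)},\hat v_j^{(2)}$. Output the candidate $W_Ax$, where $x$ is the leading left singular vector of
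$$\hat T=\sum_{j\in A}\big(\hat v_j^{(1)\top}\hat v_j^{(2)}\big)\,\hat u_j^{(1)}\hat u_j^{(2)\top}.$$
6. Orthonormalize $W_A$ again on a new batch, giving $V$. On another batch, let $y_i\in\mathbb R^R$ be the values of $V$. Output the candidate $Vx$, where $x$ is the eigenvector for the smallest eigenvalue of $\sum_i(\|y_i\|^2-R)y_iy_i^\top$.

Steps 1–4 discard factors that are local, too weak or too strong. Step 5 weights each cell by its leverage on the distant region, which is large only for signal cells. Step 6 uses the negative excess kurtosis of the labels. We pool these candidates with those of Section 3 and apply the same selection and recovery rules.

**Theorem 2.** *Under Assumptions 1 and 2, let $1/2\le a\le1$ and $r<\eta_*$. If $c$ is small enough, the pooled polynomial-time procedure is consistent. If also $r<(\theta+a\alpha)/2$, then $|\hat S\,\Delta\,S(\mu)|/|S(\mu)|\to0$ in probability.*

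The benchmark can be reached if either of two restrictions is lifted.

**Theorem 3.** *Under Assumptions 1 and 2, let $1/2\le a\le1$ and $r<\eta_0$. Consistent clustering is possible (1) in polynomial time if $\Sigma$ is known, and (2) with unlimited computation if $\Sigma$ is unknown.*

## 5 Minimax lower bounds

**Theorem 4.** *Let $0<a\le1$ and $r>\eta_{\rm or}$. There is a pair $(\mu,\Sigma)$ satisfying Assumptions 1 and 2 for which $\mathrm{Hamm}(\hat\ell)\to1/2$ for every procedure, even one that knows $\mu$ and $\Sigma$.*

For computational limits we use the correlation criterion of Schramm and Wein (2022). Call the exponents *low-degree hard* if there are $c>0$ and a prior on $(\mu,\Sigma)$, satisfying Assumptions 1 and 2 with probability tending to one, such that
$$\sup_{\deg f\le p^c}\ \frac{\{\mathbb E\,Tf(X)\}^2}{\mathbb ET^2\ \mathbb Ef(X)^2}\to0\qquad\text{for }T=\ell_1\ell_2\text{ and for }T=\mathbb 1(\mu_1\ne0).$$
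Thus no such polynomial of the data is correlated with either the clustering or the support. This is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence and not proof; see Holmgren and Wein (2021) and the discussion in Carpentier and Verzelen (2026).

**Theorem 5.** *Let $0<a\le1$ and $r\le\eta_{\rm or}$. The exponents are low-degree hard if either*

1. *$r>\max(\eta_{\rm cfa},\eta_{\rm pca})$, or*
2. *$2\beta<1-\alpha$ and $r>\max\{(\eta_{\rm cfa}+\eta_{\rm pca})/2,\ \eta_{\rm lev},\ \eta_{\rm kur}\}$.*

Case 1 is the known white-noise barrier after rescaling. Case 2 is the new barrier, in which the cluster factor is hidden among noise factors of the same strength.

**Corollary 1.** *Fix $\alpha\in[0,1)$ and let $a_c=(9-\sqrt{17})/8$.*

1. *For $1/2\le a\le1$, consistent clustering is possible in polynomial time if $r<\eta_*$. It is impossible or low-degree hard if $r>\eta_*$.*
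2. *For $a_c\le a\le1$, we have $\eta_*=\eta_0$ for all $\theta$ and $\beta$.*
3. *For $0<a<a_c$, a nonempty open set of $(\theta,\beta,r)$ with $r<\eta_0$ is low-degree hard.*

For example, take $a=1/2$, $\alpha=0$ and $\theta=0.2$. The active piece of $\eta_*$ is as follows.

| $\beta$ | $(0,0.1)$ | $(0.1,0.3)$ | $(0.3,0.5)$ | $(0.5,0.8)$ | $(0.8,1)$ |
|---|---|---|---|---|---|
| $\eta_*$ | $\eta_{\rm or}$ | $\eta_{\rm kur}$ | $\eta_{\rm lev}$ | $\eta_{\rm cfa}$ | $\eta_{\rm or}$ |

Here $\eta_*<\eta_0$ throughout $0.1<\beta<0.5$. Under white noise with the same $\theta$, there is no statistical-computational gap for $\beta<0.4$.

## 6 Extensions to tensor data

Let the variables be indexed by $\{1,\dots,p^{1/q}\}^q$ for a fixed $q$. Replace Assumption 1 by $|\sigma_{jk}|\le(1+\|j-k\|_\infty)^{-qa}$. In Assumption 2, use boxes with all sides in $[b_1,2b_1]$, where $b_1=\lfloor p^{\alpha/q}\rfloor$, and set $b=b_1^q$. The cells are cubes of side $\lceil b_1/\log p\rceil$ and volume $h$, and $B$ ranges over cubes of cells.

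**Theorem 6.** *With these changes, Theorems 1–5 and Corollary 1 hold with the same thresholds.*

For a planar field with correlations of order $\text{distance}^{-\kappa}$, the boundary is therefore exact for $1\le\kappa\le2$, and the critical value is $\kappa\approx1.22$.

## Supplementary Material

The proofs are written for general $q$, so they also prove Theorem 6. The symbols $\lesssim$ and $O(\cdot)$ hide fixed powers of $\log p$. Bounds on random quantities hold with probability tending to one, uniformly over the two assumptions. Matrix norms without a subscript are operator norms, and $\circ$ is the entrywise product.

### S1 Preliminaries

In S1–S4 we write $n$ for the batch size, and $Y=\ell\nu+Z$ for one aggregated observation. Now $\Sigma$ denotes the covariance of the aggregated noise, and $\Gamma=\Sigma+\nu\nu^\top$. Summing the covariance bound over two cells gives $|\sigma_{jk}|\lesssim(1+\|j-k\|_\infty)^{-qa}$.

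We have $|\nu_j|\le t$, with equality on at least $m/2$ pure cells. The support $S$ of $\nu$ has size $O(m)$. Put
$$\varepsilon=m^{-a}/t^2,\qquad \Lambda=mt^4,\qquad R_0=1+R_1,\qquad \varkappa=\|\Gamma\circ\Gamma\| .$$

**Lemma 1.** *We have $\|\Sigma_{SS}\|\lesssim m^{1-a}=\varepsilon\lambda$. If $a\ge1/2$, then*
$$\|\Gamma\|_F\lesssim\sqrt P+\lambda,\qquad \varkappa\lesssim1+\Lambda,\qquad \sum_{j,k}\Gamma_{jk}^4\lesssim P+\Lambda^2 .$$
*Moreover, for some pair $(A,B)$, each set contains $\gtrsim m$ pure cells and*
$$\max_{j\in A}\sum_{k\in B}\sigma_{jk}^2\lesssim m^{1-2a},\qquad \|\Sigma_{AB}\|_F^2\lesssim P^{2-2a}.$$

*Proof.* The first four bounds follow from row sums, since $\sum_k\sigma_{jk}^2\lesssim1$ for $a\ge1/2$.

Let $B$ be a smallest cube containing at least a fraction $1/(2\cdot6^q)$ of the pure cells, and let $l_0$ be its side. The concentric cube of side $3l_0$ is covered by $6^q$ cubes of side $l_0-1$. It therefore contains fewer than half of the pure cells. Hence for some dyadic multiple $l$ of $l_0$, the shell $A$ at distance $[l,2l)$ from $B$ contains $\gtrsim m$ pure cells. The last two bounds follow from $|A|,|B|\lesssim l^q$, from $m\lesssim l^q\lesssim P$, and from $|\sigma_{jk}|\lesssim l^{-qa}$ on $A\times B$. ∎

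Let $\mathcal H$ be the span of the random variables $\ell$, $Z_j$ and the noise added in Step 5, with the $L^2$ inner product. Write $e$ for its unit vector $\ell$, so that $Y_j=\nu_je+Z_j$ and $Z_j\perp e$.

Fix an orthonormal basis beginning with $e$. An observation is then a vector $g$ with independent coordinates, the first Rademacher and the others standard normal. The value of $x\in\mathcal H$ at that observation is $g^\top x$. A batch is a matrix $G$ with such rows, and $\hat C=G^\top G/n$. Lists of functions, such as $W$, are matrices with columns in $\mathcal H$.

We use three standard facts about fixed matrices.

- **(F1)** $\|K^\top(\hat C-I)K\|\lesssim\|K\|\|K\|_F/\sqrt n+\|K\|_F^2/n$ (Vershynin, 2018, Theorem 9.2.4).
- **(F2)** For a standard Gaussian matrix $\Xi$ with $N$ columns, $\|\Xi^\top K\|\lesssim\sqrt N\|K\|+\|K\|_F$ (Vershynin, 2018, Theorem 8.7.1).
- **(F3)** For independent standard Gaussian or Rademacher variables $\xi_k$ and matrices of polynomial size, $\|\sum\xi_kK_k\|^2\lesssim\|\sum K_kK_k^\top\|+\|\sum K_k^\top K_k\|$. This holds in expectation, and with failure probability below any power of $1/p$ (Tropp, 2012, Theorem 1.5).

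**Lemma 2.** *Let $W$ have $N\le n_0$ columns and singular values in $[1/2,2]$. Let $W^+$ be its pseudoinverse and $\Pi=WW^+$. Let $f$ be the unit vector along $(I-\Pi)e$, or zero if that vector vanishes, and put $\Pi'=I-\Pi-ff^\top$. On a new batch, the least squares coefficient of every $x\in\mathcal H$ on $W$ is*
$$\big(W^++\zeta f^\top+n^{-1/2}J\,\Xi^\top\Pi'\big)x .$$
*Here $\Xi$ is standard Gaussian and independent of $(\zeta,J)$, with $\|\zeta\|\lesssim\delta$ and $\|J\|\lesssim1$.*

*Proof.* The coefficient is $(GW)^+Gx$. Decompose $I=\Pi+ff^\top+\Pi'$. The first part gives $W^+$. The second gives $\zeta=(W^\top\hat CW)^{-1}W^\top\hat Cf$, which is $O(\delta)$ by (F1).

The range of $\Pi'$ is orthogonal to $e$, $W$ and $f$. So $G\Pi'$ is Gaussian and independent of $(GW,Gf)$. This gives the third part, with $J=(W^\top\hat CW)^{-1/2}$. ∎

Call a candidate *good* if one of its multiples is within $p^{-c'}$ of $e$, for a constant $c'>0$.

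**Lemma 3.** *If some candidate is good with probability tending to one, then both conclusions of Theorem 1 hold.*

*Proof.* For a good candidate and a suitable $z$, the event $\big||\phi|/z-1\big|\le1/\log p$ has probability tending to one. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over the candidates show that the same is true of the selected pair.

Write the selected $\phi/z$ as $c_0\ell+N(0,\sigma^2)$. The target set has Lebesgue measure $4/\log p$, so $\sigma\le4/\log p$, and then $|c_0|\to1$. Up to a common sign, each unused observation is misclassified with probability at most $\exp(-\log^2p/64)$. Hence all of them are classified correctly with probability tending to one. The batches are an $o(1)$ fraction of the sample, which proves consistency.

The averages defining $\hat S$ are now $\pm\nu_j+O(n^{-1/2})$ for all $j$. If $nt^2\gg1$, every pure cell is selected and no cell disjoint from $S(\mu)$ is selected. The remaining errors lie at block edges and involve $o(|S(\mu)|)$ coordinates. ∎

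### S2 Proof of Theorem 1

Let $j$ be a pure cell. We have $\max_k|\hat\Gamma_{jk}-\Gamma_{jk}|\lesssim(1+t^2)/\sqrt n\ll t^2$. Outside the excluded neighbors, $|\sigma_{jk}|\lesssim m^{-a}\ll t^2$.

So $\phi_j$ uses only cells in $S$, each with the sign of $\nu_j\nu_k$, and it uses at least $m/4$ pure cells. Its coefficient on $\ell$ has magnitude at least $mt/4$. By Lemma 1 its noise variance is $O(m^{2-a})=O(\varepsilon m^2t^2)$. It is therefore good, and Lemma 3 applies. ∎

### S3 The common factors

In this section and the next, suppose $a\ge1/2$ and $\eta_{\rm cfa}\le r<\min(\eta_{\rm or},\eta_{\rm pca})$. Then $t\le1$. For small $c$,
$$\varepsilon\le\delta^{100},\qquad n\ge\delta^{-100},\qquad n\lambda^2\ge\delta^{-100}P. \tag{1}$$

Fix the pair $(A,B)$ of Lemma 1. Let $\mathbf Y$ have columns $Y_j\in\mathcal H$, $j\in A$, and put $M=M_A=\mathbf Y\mathbf Y^\top$. Define $M_B$ in the same way. With $W$ and $U$ from Algorithm 1, set
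$$\Pi=WW^+,\qquad L=W^{+\top}U,\qquad \bar R=R_0/\delta^2,\qquad \sigma_0=\frac{\|\Gamma\|_F}{\delta^2\sqrt n}\lesssim\delta^{48}\lambda .$$
By (F1), the empirical inner product of Step 1 has relative error $O(\delta)$ on the span of all the $\varphi_i^A$ and $\varphi_i^B$. In particular, $W$, $W_A$ and $W_B$ have Gram matrices $I+O(\delta)$.

**Lemma 4.**

- (a) $\|(I-\Pi)M\|\le\sigma_0$ and $\|(I-\Pi)e\|\lesssim\delta$.
- (b) $\|W_B^\top Z_j\|^2\lesssim(\delta\lambda)^{-1}\sum_{k\in B}\sigma_{jk}^2$ for all $j\in A$.
- (c) $\|L^\top ML\|\le2\lambda/\delta$.
- (d) The vector $e$ is within $O(\delta^{1/4})$ of the span of $W_A$ and of the span of $W_B$.
- (e) $R\lesssim\bar R$.

*Proof.* For $D\in\{A,B\}$, let $\lambda_D=\sum_{j\in D}\nu_j^2\gtrsim\lambda$ and $e_D=\sum_{j\in D}\nu_jY_j/\lambda_D$. Cauchy–Schwarz and Lemma 1 give
$$M_D\succeq\lambda_De_De_D^\top,\qquad \|e_D-e\|^2\lesssim\varepsilon. \tag{2}$$
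Let $G_0$ be the matrix of the first $n_0$ observations. The $\varphi_i^D$ are the columns of $M_DG_0^\top$. Apply (F1) to $K=M_D(M_D^2+\sigma_0^2I)^{-1/2}$, for which $\|K\|\le1$ and $\|K\|_F\le\delta\sqrt{n_0}$. This yields
$$n_0^{-1}M_DG_0^\top G_0M_D+\sigma^2I\succeq\tfrac12(M_D^2+\sigma^2I)\qquad\text{for all }\sigma\ge\sigma_0. \tag{3}$$

*Part (a).* Test (3) on vectors orthogonal to the range of $MG_0^\top$. This gives the first bound. The second then follows from (2).

*Part (b).* Put $\gamma=n_0\delta^2\lambda^2$. Every $\phi\in\mathcal S_B$ has the form $M_BG_0^\top x$ with $\|x\|^2\le2\|\phi\|^2/\gamma$. Let $E$ be the spectral projection of $M_B$ on $[\delta\lambda,\infty)$. Then
$$|Z_j^\top\phi|\le\|EZ_j\|\,\|\phi\|+\|G_0M_B(I-E)Z_j\|\,\|x\| .$$
Write $s_j=Z_j^\top M_BZ_j=\sum_{k\in B}\sigma_{jk}^2$. We have $\|EZ_j\|^2\le s_j/(\delta\lambda)$. Sub-Gaussian tails give $\|G_0M_B(I-E)Z_j\|^2\lesssim n_0\delta\lambda s_j$ for all $j$. This proves (b), in fact for any empirically orthonormal basis of $\mathcal S_B$.

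*Part (c).* Let $M^\flat=W^+MW^{+\top}$. By Lemma 2, $\hat b_j^{(i)}=(W^{+\top}+N_i)^\top Y_j$, where $N_i=f\zeta_i^\top+n^{-1/2}\Pi'\Xi_iJ_i^\top$.

Part (a) and (F2) give $\|MN_i\|\lesssim\sigma_0$. Since $MN_2$ has rank at most $n_0$, another use of (F2) gives $\|N_1^\top MN_2\|\lesssim\sigma_0$. Hence
$$\|\hat M-M^\flat\|\lesssim\sigma_0. \tag{4}$$
Since $L^\top ML=U^\top M^\flat U$, part (c) follows.

*Part (d).* By (3) with $\sigma=\delta\lambda$, and then (2),
$$\min_x\big\{\|M_BG_0^\top x-e\|^2+\gamma\|x\|^2\big\}\le2\delta^2\lambda^2e^\top(M_B^2+\delta^2\lambda^2I)^{-1}e\le4\delta\lambda\,e^\top(M_B+\delta\lambda I)^{-1}e\lesssim\delta .$$
Remove from the minimizer the components discarded in Step 2. This changes $M_BG_0^\top x$ by a vector of squared norm at most $2\gamma\|x\|^2\lesssim\delta$. So $e$ is within $O(\sqrt\delta)$ of $\mathcal S_B$.

Next put $u=W^\top e$. By (a),
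$$u^\top M^\flat u=(\Pi e)^\top M(\Pi e)\le2\lambda_A+2\sigma_0 .$$
By (4), the component of $u$ on eigenvalues of $\hat M$ above $\lambda/\delta$ therefore has squared norm $O(\delta)$. By (2) and (4), the component of $W^+e_A$ on eigenvalues below $\delta\lambda$ also has squared norm $O(\delta)$. Since $W^+e_A=u+O(\delta)$ and $Wu=e+O(\delta)$, the vector $e$ is within $O(\sqrt\delta)$ of $\mathcal S_A$.

Let $V_A,V_B$ be empirically orthonormal bases of $\mathcal S_A,\mathcal S_B$. Let $K$ be their empirical cross-product matrix, so $\|K\|\le1$. We have just shown that there are unit vectors $x,y$ with $V_Ax$ and $V_By$ within $O(\sqrt\delta)$ of $e$. Thus $x^\top Ky\ge1-O(\sqrt\delta)$. The components of $x$ and $y$ on singular values below $1/2$ then have squared norm $O(\sqrt\delta)$. This proves (d).

*Part (e).* Take $V_A=WU_0$, where $U_0$ contains the eigenvectors retained in Step 3. Let $E_0$ be the diagonal matrix of their eigenvalues, and put $C=\mathbf Y^\top W^{+\top}U_0E_0^{-1}$.

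By (4), $\|C\|^2\le2/(\delta\lambda)$ and $\Pi\mathbf YC=WM^\flat U_0E_0^{-1}=V_A+o(1)$. By (a), $(I-\Pi)\mathbf YC=o(1)$. So $K^\top=V_B^\top\mathbf YC+o(1)$ in operator norm. The number of singular values of $K$ that are at least $1/2$ is therefore at most
$$16\|C\|^2\|V_B^\top\mathbf Y\|_F^2\lesssim\frac1{\delta\lambda}\Big(\lambda+\frac{P^{2-2a}}{\delta\lambda}\Big)\le\bar R,$$
by (b) and Lemma 1. ∎

### S4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** If $r<\eta_{\rm cfa}$, then S2 supplies a good candidate. Otherwise S3 applies. For small $c$, at least one of the following holds:
$$\text{(K)}\ \ n\ge\delta^{-100}R_0^2;\qquad\qquad\text{(L)}\ \ \lambda\le\sqrt P\ \text{ and }\ n^2\Lambda\ge\delta^{-100}\sqrt P\,R_0 .$$
Indeed, (K) holds if $r<\eta_{\rm kur}$ or $R_1\le1$. In the remaining case, $r<\eta_{\rm lev}$ and $\lambda<P^{1-a}\le\sqrt P$.

We condition on Steps 1–4. By Lemma 3, it suffices to find a good candidate.

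*Case (K).* Let $K=V^\top V$ and $u=V^\top e$. By (F1), $K=I+O(\sqrt{R/n})$. The fourth cumulant tensor of $y=V^\top g$ is $-2u^{\otimes4}$, so
$$\mathbb E(\|y\|^2-R)yy^\top=(\operatorname{tr}K-R)K+2K^2-2\|u\|^2uu^\top .$$
Apart from a multiple of $I$, this equals $-2\|u\|^2uu^\top+O(R^2/n+\sqrt{R/n})$.

The Hanson–Wright inequality gives $\max_i|\|y_i\|^2-R|\lesssim\sqrt R$. By symmetrization and (F3), the expected error of the sample average is
$$\lesssim n^{-1}\,\mathbb E\Big[\max_i\big\{\big|\|y_i\|^2-R\big|\,\|y_i\|\big\}\ \Big\|\sum_iy_iy_i^\top\Big\|^{1/2}\Big]\lesssim R/\sqrt n .$$
So the eigenvector in Step 6 is $\pm u+O(\delta^{1/4})$. Its candidate is good by Lemma 4(d).

*Case (L).* We have $R_0\le1+P/\lambda^2$. Since $\lambda\ge m^{1-a}$, we also have $R_0\lesssim P/m$. Moreover, (1) gives $n\Lambda=n\lambda^2/m\ge\delta^{-100}P/m$. Together with (1), (L) and Lemma 1, these imply
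$$\frac{\bar R}n\lesssim\delta^{98},\qquad \frac{\bar R\varkappa}n\lesssim\delta^{98}\Lambda,\qquad \frac{\bar R\lambda}{n^2}\le\frac{\bar R\sqrt P}{n^2}\le\delta^{98}\Lambda. \tag{5}$$

Apply Lemma 2 to the four regressions in Step 5, and condition on their $\zeta$'s and $J$'s. Then
$$\hat u_j^{(i)}=L_i^\top Y_j+n^{-1/2}J_i\Xi_i^\top\Pi'Y_j,\qquad \hat v_j^{(i)}=v_j^{(i)}+n^{-1/2}J_{i+2}\Xi_{i+2}^\top\Pi''Y_j .$$
Here $\Xi_1,\dots,\Xi_4$ are independent standard Gaussian matrices with $R$ columns, all $\|J_i\|\lesssim1$, and $\Pi''$ is an orthogonal projection. Also $L_i=L+f\zeta_i^\top U=L+O(\delta)$. By Lemma 4(a) and (c),
$$\|L_i^\top\mathbf Y\|^2\lesssim\lambda/\delta,\qquad \|\Pi'\mathbf Y\|^2\le\sigma_0. \tag{6}$$

Let $\tilde\Pi$ project onto the span of the noisy regressors used for $\hat v_j^{(i)}$. The added noise makes $\|\tilde\Pi e\|^2=1/2+o(1)$. Since $Z_j\perp e$, the corresponding vector $\tilde f$ of Lemma 2 satisfies $|\tilde f^\top Z_j|\lesssim\|\tilde\Pi Z_j\|\lesssim\|W_B^\top Z_j\|$. Therefore
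$$v_j^{(i)}=\nu_j\xi_i+O(\|W_B^\top Z_j\|),\qquad \xi_i=\tfrac12W_B^\top e+O(\delta).$$
By Lemma 4(b) and Lemma 1, $\|W_B^\top Z_j\|^2\lesssim m^{1-2a}/(\delta\lambda)=\varepsilon^2t^2/\delta$. Thus, with $w_j=v_j^{(1)\top}v_j^{(2)}$ and $\omega=\xi_1^\top\xi_2=1/4+o(1)$,
$$w_j=\omega\nu_j^2+O(\varepsilon t^2/\sqrt\delta),\qquad \max_j\|v_j^{(i)}\|\lesssim t,\qquad \sum_j\|v_j^{(i)}\|^2\lesssim\lambda\bar R. \tag{7}$$

Write $\hat w_j=\hat v_j^{(1)\top}\hat v_j^{(2)}=w_j+w_j'+w_j''$, where $w'$ is linear and $w''$ is bilinear in $(\Xi_3,\Xi_4)$. Decompose $\Omega=\sum_j\hat w_jY_jY_j^\top$ accordingly as $\Omega^0+\Omega'+\Omega''$.

*The main term.* Lemma 1 gives $\|\sum_j\nu_j^2Z_jZ_j^\top\|\lesssim\varepsilon\Lambda$. With (6) and (7), this shows that
$$L_1^\top\Omega^0L_2=\omega\Big(\sum_{j\in A}\nu_j^4\Big)(L^\top e)(L^\top e)^\top+O(\delta\Lambda). \tag{8}$$
The scalar factor is $\gtrsim\Lambda$.

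*The error terms.* Conditionally on $\Omega$, repeated use of (F2) for $\Xi_1$ and $\Xi_2$ gives
$$\|\hat T-L_1^\top\Omega^0L_2\|\lesssim\|L_1^\top(\Omega'+\Omega'')L_2\|+\sqrt{\frac Rn}\max_i\|\Pi'\Omega L_i\|+\frac Rn\|\Pi'\Omega\Pi'\|+\frac{\sqrt R}n\|\Omega\|_F. \tag{9}$$
We show that each term is $O(\delta\Lambda)$.

Let $Q_i$ be the Gram matrix of the $v_j^{(i)}$. The Schur product theorem shows that, up to constant factors,
$$\operatorname{Cov}(w')\preceq n^{-1}\Gamma\circ(Q_1+Q_2),\qquad \operatorname{Cov}(w'')\preceq Rn^{-2}\,\Gamma\circ\Gamma .$$
The same theorem bounds by $O(\varkappa)$ the norm of the Gram matrix of any family $\{K_1Y_j\otimes\cdots\otimes K_kY_j\}_j$ with $k=2$ or $3$ and $\|K_l\|\lesssim1$. In particular, $\sum_j\|L_i^\top Y_j\|^4\lesssim\varkappa R$. Using also (6) and (7), we obtain
$$\mathbb E\|\Omega'L_i\|_F^2\lesssim\frac\varkappa n\,t^2\sum_j\|L_i^\top Y_j\|^2\lesssim\frac{R\varkappa}{n}\,\frac\Lambda\delta,\qquad \mathbb E\|L_1^\top\Omega''L_2\|_F^2\lesssim\Big(\frac{R\varkappa}n\Big)^2,$$
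$$\mathbb E\|\Omega\|_F^2\lesssim\varkappa\Big(t^2+\frac1n\Big)\lambda\bar R+\frac{R}{n^2}(P+\Lambda^2).$$
By (5), these bound the first and fourth terms of (9), as well as the part of the second term that comes from $\Omega'$.

For the third term, Gaussian tails give $\max_j|\hat w_j|\lesssim t^2+\sqrt R/n$. By (6), that term is therefore
$$\lesssim\frac Rn\,t^2\sigma_0+\frac{R\sqrt P}{n^2}\cdot\frac{\sqrt{R/n}}{\delta^2}\lesssim\delta\Lambda .$$
For the part of the second term that comes from $\Omega^0$, (6) and (7) give $\|\Pi'\Omega^0L_i\|\lesssim\Lambda/\delta$, which suffices by (5).

It remains to bound $\Pi'\Omega''L_i$. Take a singular value decomposition of $J_3^\top J_4$. Then $n\Pi'\Omega''L_i$ is a sum, with bounded coefficients, of $R$ independent copies of the symmetrically distributed matrix
$$H=\sum_j(z^\top\Pi''Y_j)(z'^\top\Pi''Y_j)\,(\Pi'Y_j)(L_i^\top Y_j)^\top ,$$
where $z,z'$ are independent standard Gaussian vectors. For fixed vectors $x_j,l_j,r_j$, (F3) says that
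$$\Big\|\sum_j(z^\top x_j)\,l_jr_j^\top\Big\|\lesssim\Big\|\sum_j(l_j\otimes x_j)r_j^\top\Big\|+\Big\|\sum_jl_j(r_j\otimes x_j)^\top\Big\| .$$
Apply this to $z$ and then to $z'$. In each resulting matrix, at least one side has two or more tensor factors, so its Gram norm is $O(\varkappa)$. The other side has Gram norm $O(\varkappa)$ or, by (6), $O(\lambda/\delta)$. Since $\varkappa\lesssim\lambda$, we get $\|H\|\lesssim\sqrt{\varkappa\lambda/\delta}$.

One more use of (F3), with random signs on the $R$ copies, gives
$$\frac Rn\|\Pi'\Omega''L_i\|^2\lesssim\frac{R\varkappa}n\cdot\frac{R\lambda}{n^2}\cdot\frac1\delta\lesssim\delta^2\Lambda^2 .$$

By (8) and (9), the leading left singular vector of $\hat T$ is $\pm L^\top e+O(\delta^{1/4})$. Lemma 4(d) gives $W_AL^\top e=e+O(\delta^{1/4})$. So the candidate from Step 5 is good. ∎

**Proof of Theorem 3.** By Theorem 1 we may assume $r\ge\eta_{\rm cfa}$. The proof of Lemma 4(a) also applies when $A$ is the set of all cells. So the span of $W$ contains a function within $O(\delta)$ of $e$.

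If $\Sigma$ is known, minimize over this span the ratio of the noise variance of a function to its empirical second moment. This is a generalized eigenvalue problem. Its minimum is $O(\delta^2)$, so the minimizer is good.

If $\Sigma$ is unknown, apply the selection rule to all functions in the span. The events used by that rule form a class of VC dimension at most a constant times $n_0=o(n)$. Their frequencies therefore converge uniformly, and the proof of Lemma 3 applies. ∎

### S5 Proofs of Theorems 4 and 5

Here $n$ is again the full sample size, and $\Sigma$ is the covariance of the original noise.

**Proof of Theorem 4.** Pack $m$ positive blocks into a cube of volume $k\asymp mb$, and take $\Sigma=k^{-a}\mu\mu^\top/\tau^2$. Both assumptions hold. Observation $i$ is equivalent to $\ell_i\tau k^{a/2}+N(0,1)$, and $\tau k^{a/2}\to0$.

Given the data, the labels are independent, and their posterior means tend to zero in $L^1$. Hence $n^{-1}\mathbb E|\hat\ell^\top\ell|\to0$ for every procedure. ∎

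**Proof of Theorem 5.** We now use $P\asymp p/b$ cells of volume $b$. Put $t=2b^{a/2}\tau$, $\pi_0=m/P$ and $s=nt^2$, and define $\lambda$ and $R_1$ from these values. None of the exponents changes.

Every coordinate in cell $j$ will equal $b^{-a/2}Y_{ij}/2$, and leftover coordinates will be zero. It therefore suffices to consider polynomials in $Y$. Let the $\nu_j$ be IID, equal to $\pm t$ with probability $\pi_0/2$ each and to zero otherwise. Then Assumption 2 holds with probability tending to one. We treat case 2 first.

*Step 1: the prior.* Let $d=\lfloor p^{-c}\min(n,R_1)\rfloor$ and $x_0^2=p^c/d$. For small $c$, the hypotheses of case 2 give
$$nx_0^4\to0,\qquad P\pi_0^2s^4x_0^4\to0,\qquad s^2x_0^2\to0. \tag{10}$$

Draw $u$ uniformly from the unit sphere in $\mathbb R^d$. Let $F$ have independent rows $\ell_iu+N(0,I-uu^\top)$, for $i\le n$. Let $H$ have independent rows $\nu_ju+f_j$, for $j\le P$, where $f_j\sim N\{0,\pi_0t^2(I-uu^\top)\}$. Set
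$$Y=FH^\top+\Xi ,$$
with $\Xi$ standard Gaussian. Given $(u,H)$, the rows of $Y$ follow the clustering model with mean $\nu$ and noise covariance $I+(f_j^\top f_k)_{jk}$.

For $j\ne k$, we have $|f_j^\top f_k|\lesssim\lambda\sqrt d/P\ll P^{-a}$. Also $\|f_j\|^2\lesssim\pi_0s\ll1$, because $r\le\eta_{\rm or}$ gives $s^2\ll R_1\lesssim\pi_0^{-2}$. So the original variables satisfy Assumption 1 with probability tending to one.

*Step 2: two hidden-direction samples.* Let $s'=9s$ and
$$\tilde H=(3\sqrt n\,H+\Xi')/\sqrt{1+\pi_0s'} ,$$
with $\Xi'$ standard Gaussian and independent of everything else. The rows of $F$ and $\tilde H$ are standard Gaussian on $u^\perp$. Let $\mathbb P$ be their joint law, and let $\mathbb Q$ be the law of two standard Gaussian matrices of the same sizes. All $L^k$ norms below are under $\mathbb Q$.

Let $h_k$ be the orthonormal Hermite polynomials. Along $u$, a row of $F$ has Hermite coefficient $h_k(1)$ for even $k$ and zero for odd $k$. Here $h_2(1)=0$, and $|h_k(1)|\le2$ by Cramér's inequality.

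For the component $x$ of a row of $\tilde H$ along $u$,
$$\mathbb Ee^{zx-z^2/2}=e^{-\pi_0y/2}\{1+\pi_0(\cosh\sqrt y-1)\},\qquad y=\frac{s'z^2}{1+\pi_0s'} .$$
The coefficient of $y$ vanishes. For $k\ge2$, the coefficient of $y^k$ is at most $2\pi_0/k!$ in magnitude. So the Hermite coefficients $c_k$ of this row vanish for odd $k$ and for $k=2$, and $|c_{2k}|\le2\pi_0(2s')^k$.

Let $\mathcal L_k$ be the degree-$k$ Hermite component of the functional $\psi\mapsto\mathbb E_{\mathbb P}\psi$. Let $u'$ be an independent copy of $u$ and $\rho=u^\top u'$. Hermite orthogonality shows that $\|\mathcal L_k\|_2^2$ equals $\mathbb E\rho^k$ times the coefficient of $x^k$ in
$$\Phi(x)=\Big\{1+\sum_{l\ge2}h_{2l}(1)^2x^{2l}\Big\}^n\Big\{1+\sum_{l\ge2}c_{2l}^2x^{2l}\Big\}^P .$$
By (10), $\Phi(x_0)\to1$. Since $\mathbb E\rho^k\le(k/d)^{k/2}$, for large $p$ we have
$$\|\mathcal L_k\|_2^2\le2(kp^{-c})^{k/2}. \tag{11}$$

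Normalize $T$ so that $\mathbb ET^2=1$, and define $\mathcal L_k^T$ from the functional $\psi\mapsto\mathbb E_{\mathbb P}T\psi$. The same formula holds with $\Phi$ modified as follows.

- For $T=\ell_1\ell_2$, two label factors become $\sum_{l\text{ odd}}h_l(1)^2x^l$, which is at most $8x_0$ at $x_0$.
- For the support indicator, one loading factor is replaced by a series bounded coefficientwise by $\pi_0\sum_{l\ge0}(2s'x)^{2l}$. This uses the conditional generating function $e^{-\pi_0y/2}\cosh\sqrt y$.

In both cases the modified series tends to zero at $x_0$. With $D=\lfloor p^{c/4}\rfloor=o(n)$, it follows that
$$\sum_{k\le2D}\|\mathcal L_k^T\|_2^2\to0. \tag{12}$$

*Step 3: lifting polynomials.* For a polynomial $\psi(Y)$ and a symmetric $n\times n$ matrix $C$, define
$$\psi_C=\exp\Big(\tfrac12\sum_{i,i',j}C_{ii'}\partial_{ij}\partial_{i'j}\Big)\psi .$$
Always $(\psi_C)_{C'}=\psi_{C+C'}$. If $C\succeq0$, then $\psi_C$ is the average of $\psi$ over added independent $N(0,C)$ columns. Set
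$$\tilde\psi(F,\tilde H)=\psi_{I-FF^\top/(9n)}\Big(\sqrt{1+\pi_0s'}\,F\tilde H^\top/(3\sqrt n)\Big).$$
This is a polynomial of degree at most $2\deg\psi$. Its inner argument equals $FH^\top+F\Xi'^\top/(3\sqrt n)$, so averaging over $\Xi'$ gives $\psi_I(FH^\top)$. Therefore, exactly,
$$\mathbb E\psi(Y)=\mathbb E_{\mathbb P}\tilde\psi,\qquad \mathbb ET\psi(Y)=\mathbb E_{\mathbb P}T\tilde\psi. \tag{13}$$

*Step 4: comparing second moments.* Let $\deg f\le D$, and let $\chi$ be the lift of $f^2$. On the event $\|F\|\le3\sqrt n$, Jensen's inequality gives $\chi\ge\tilde f^2$. The complement has $\mathbb Q$-probability at most $e^{-n/2}$.

By Gaussian hypercontractivity (O'Donnell, 2014, Chapters 9 and 11), a polynomial $\psi$ of degree $k$ satisfies $\|\psi\|_\kappa\le(\kappa-1)^{k/2}\|\psi\|_2$ for $\kappa\ge2$, and $\|\psi\|_2\le e^k\|\psi\|_1$. Applying Cauchy–Schwarz on the exceptional event gives
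$$\mathbb E_{\mathbb Q}\chi=\{1-o(1)\}\|\chi\|_1,\qquad \|\tilde f\|_2^2\le\{1+o(1)\}\|\chi\|_1 .$$

Take $\kappa=4D+1$, with conjugate exponent $\kappa'$. Interpolation gives $\|\chi\|_{\kappa'}\le\|\chi\|_1^{1-2/\kappa}\|\chi\|_2^{2/\kappa}\le e^2\|\chi\|_1$. By Hölder's inequality and (11),
$$|\mathbb E_{\mathbb P}\chi-\mathbb E_{\mathbb Q}\chi|\le e^2\|\chi\|_1\sum_{k=1}^{4D}(4D)^{k/2}\|\mathcal L_k\|_2=o(\|\chi\|_1).$$
Hence $\|\tilde f\|_2^2\le\{1+o(1)\}\mathbb Ef(Y)^2$. Finally, by (12) and (13),
$$\{\mathbb ETf(Y)\}^2\le\|\tilde f\|_2^2\sum_{k\le2D}\|\mathcal L_k^T\|_2^2=o\{\mathbb Ef(Y)^2\},$$
uniformly in $f$. This proves case 2.

*Case 1.* Take $Y=\ell\nu^\top+\Xi$, let $\mathbb Q$ be the law of $\Xi$, and omit the lift. Now
$$\rho=\ell^\top\ell'/n,\qquad x_0^2=p^c/n,\qquad \Phi(x)=[1+\pi_0^2\{\cosh(sx)-1\}]^P .$$
For small $c$, the hypothesis gives $sx_0\to0$ and $P\pi_0^2s^2x_0^2\to0$. So (11) holds.

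For $T=\ell_1\ell_2$, we have $\mathcal L_0^T=0$ and $\|\mathcal L_k^T\|_2\le\|\mathcal L_k\|_2$. For the support indicator, one factor of $\Phi$ becomes $\pi_0\cosh(sx)$. So (12) holds, and Step 4 applies with $\chi=f^2$. ∎

### S6 Proof of Corollary 1

*Part 1.* Sufficiency is Theorem 2. Let $r>\eta_*$. If $r>\eta_{\rm or}$, use Theorem 4. Otherwise $r>\eta_{\rm cfa}$. If also $r>\eta_{\rm pca}$, use case 1 of Theorem 5. In the remaining case, $2\beta<1-\alpha$ and $r>\max(\eta_{\rm lev},\eta_{\rm kur})$. Case 2 then applies, because
$$\eta_{\rm lev}-\tfrac12(\eta_{\rm cfa}+\eta_{\rm pca})=\{(1-\alpha)(4a-1)-2\beta\}/16>0 .$$

*Part 2.* Put $\beta'=\beta/(1-\alpha)$, $\theta'=\theta/(1-\alpha)$ and $y=(2r-a\alpha)/(1-\alpha)$. If $\eta_*<\eta_0$, then some $r$ satisfies $\max(\eta_{\rm lev},\eta_{\rm kur})<r<\min(\eta_{\rm or},\eta_{\rm pca})$. These inequalities read
$$y<a(1-\beta'),\qquad \theta'>2y-1+2\beta',\qquad 4y>2\theta'+\tfrac12+2a-3\beta',\qquad 4y>\theta'+4a-4\beta'. \tag{14}$$
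The second and third imply $\beta'<3/2-2a$. The first, second and fourth imply $\beta'(1-a)>a-1/2$. Together these force $4a^2-9a+4>0$, that is, $a<a_c$.

*Part 3.* For $0<a<a_c$, we can choose $\beta'$ and then $y$ with
$$\frac{|a-1/2|}{1-a}<\beta'<\min\Big(\frac12,\ \frac32-2a\Big),\qquad \max\Big(2a-\frac12,\ \frac12\Big)-\beta'<y<a(1-\beta').$$
Then $2y-1+2\beta'\in(0,1)$. For $\theta'$ slightly larger than this number, (14) holds. Moreover, $r$ is close enough to $\eta_{\rm pca}$ to exceed $(\eta_{\rm cfa}+\eta_{\rm pca})/2$. All these inequalities are strict, and case 2 of Theorem 5 applies. ∎
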